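# The Value of Timing Against Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player facing a learning opponent chooses how often to use each action, and when. Against Replicator Dynamics in a zero-sum game only the first choice matters. Overman recently showed that the second already matters when $\operatorname{rank}(A+B)=1$. We ask how much it can be worth, and define the *value of timing* as the most that a schedule of length $T$ can gain over constant play with the same action frequencies.

We prove that, for every bimatrix game and every initial state, this value is $0$, $\Theta(1)$, or $\Theta(T)$. Although planning is NP-hard, the regime can be identified in polynomial time. We also classify the games in the zero regime through the irreducible factors, over $\mathbb C$, of the learner's partition function. Planning in these games is NP-hard in general, but has an additive approximation scheme at every fixed rank.

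## 1 Introduction

An optimizer who knows how an opponent learns can profit by choosing good action frequencies, and by putting those actions in a good order. The first is already available through a one-shot commitment. The second lies behind the gains against mean-based learners found in [4, 7].

Assos, Dagan, and Daskalakis [1] proved that order is worthless against Replicator Dynamics in zero-sum games. Overman [12] wrote the reward of a rank-one game as a line integral and identified its curl, the *strategic curvature*, as the local price of exchanging two actions. That paper gives a train-then-harvest game in which order matters and two algebraic families in which it does not. It also proves that rank-one planning is NP-hard.

Curvature is local, and does not by itself say what accumulates over a long horizon. The optimizer may be unable to stay where it is large, or to profit from the same learner state twice. We therefore ask: *how does the worth of order grow with the horizon, and can one tell from the payoff matrices?* We answer this for all bimatrix games, with no rank or nondegeneracy assumption.

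### 1.1 Our contributions

The central result is a trichotomy.

**Theorem 1.1 (Informal).** *In every game, the value of timing is $0$, $\Theta(1)$, or $\Theta(T)$. For rational inputs, linear programming decides which in polynomial time.*

Linear growth has exactly two causes, both located at mixed actions to which the learner has several best responses. The optimizer may care how the tie is broken, in which case a train-then-harvest schedule profits. Or the tied actions may carry curvature, in which case the optimizer can drive the learner around a small loop and collect on every lap. When neither cause is present, a Stackelberg commitment is optimal up to a constant independent of the horizon.

We then classify the games in which timing is worth exactly nothing. For rational learner payoffs and a partition function without repeated factors, their rewards are, up to an affine term, the linear combinations of the logarithms of the factors. Complex factors are needed: in one $2\times6$ game the reward is an angle. The full classification covers arbitrary real payoffs.

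### 1.2 Related work

**Planning against learners.** Deng, Schneider, and Sivan [7] reduce play against mean-based learners to a control problem over best-response regions, and observe that cycles in it can be repeated. Approximating the optimal reward within $\Omega(T)$ is NP-hard against Multiplicative Weights Update (MWU) [2] and against broader mean-based classes [15]. Alternating near a tie is used in [1] to exploit the step size of MWU. Our loops also sit at a tie, but their gain survives in continuous time.

The closest work is [12], from which we take the line integral and the curvature. It proves that path independence in rank one is equivalent to vanishing curvature. We know of no earlier result on the possible growth rates, or of an earlier solution of the vanishing-curvature equation for general games.

**Closed forms and factorization.** It is classical that a closed rational one-form is an exact form plus logarithmic derivatives. Ruppert [14] and Gao [8] use this to factor polynomials, and [5] gives a recent treatment by Hermite reduction. For rational $B$, our classification applies this theory to games. For real $B$ the relevant form is closed only along a foliation, and we need Ax's theorem [3] to control its residues. The special role of one-dimensional factors of exponential sums goes back to Ritt [13].

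## 2 Model and preliminaries

Let $A,B\in\mathbb R^{n\times m}$ be the payoff matrices of the optimizer and the learner, with columns $a_j,b_j$. A *strategy* is a measurable map $x:[0,T]\to\Delta_n$ into the probability simplex. Its cumulative play is $z_x(t)=\int_0^tx$, and $z_x(T)$ is its *aggregate*. At cumulative play $z$, the learner chooses $j$ with probability $y_j(z)\propto\exp(\eta h_j^0+\eta\,b_j\cdot z)$.

Put $w_j=e^{\eta h^0_j}$ and rescale time so that $\eta=1$. Define
$$Z(z)=\sum_jw_je^{b_j\cdot z},\qquad N(z)=\sum_jw_ja_je^{b_j\cdot z},\qquad F=N/Z=Ay.$$
We call $Z$ the *partition function*. The optimizer earns
$$R(x)=\int_0^TF(z_x(t))\cdot x(t)\,dt,$$
and $R^*(T)$ is the supremum of $R$. The reward is a line integral, so any coordinatewise nondecreasing Lipschitz path from $0$ to $q$ represents a strategy with horizon $\|q\|_1$. Constant play with aggregate $q$ earns $R_{\rm const}(q)=\int_0^1q\cdot F(\theta q)\,d\theta$.

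**Definition 2.1 (Value of timing).**
$$\mathcal G(T)=\sup_x\,\bigl[R(x)-R_{\rm const}(z_x(T))\bigr].$$

Clearly $0\le\mathcal G(T)=O(T)$. Also $\mathcal G$ is nondecreasing, because a schedule keeps its gain when it is extended by its own average action. Asymptotic constants may depend on the game and on $w$.

Learner actions with equal columns $b_j$ can be merged by adding their weights and taking the weighted average of their columns $a_j$. This changes neither $Z$ nor $N$, so we assume that the $b_j$ are distinct. Let $M(z)=\max_jb_j\cdot z$, and let $J(z)$ be the set of maximizers.

We use Hoffman's bound [9] in the following form. If $D$ is a maximum of finitely many linear forms and is nonnegative on $\mathbb R^n_+$, then for some $\epsilon>0$,
$$D(z)\ge\epsilon\operatorname{dist}\bigl(z,\{z'\ge0:D(z')=0\}\bigr)\qquad\text{for all }z\ge0.\tag{1}$$

## 3 The curvature expansion

Write $u\wedge v=uv^\top-vu^\top$. The curvature is the skew-symmetric matrix $\Omega_{ik}=\partial_iF_k-\partial_kF_i$. Call the game *conservative* if $\Omega$ vanishes identically. For $J\subseteq[m]$, let $Z_J,F^J,\Omega^J$ denote the same objects with only the columns in $J$ retained.

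**Lemma 3.1 (Pair expansion).**
$$Z(z)^2\,\Omega(z)=\sum_s\kappa_se^{s\cdot z},\qquad\kappa_s=\sum_{j<l:\ b_j+b_l=s}w_jw_l\,(b_j-b_l)\wedge(a_j-a_l).\tag{2}$$

*Proof.* The quotient rule gives $Z^2\Omega=\sum_{j,l}w_jw_le^{(b_j+b_l)\cdot z}(b_j-b_l)\wedge a_j$. Combine the terms $(j,l)$ and $(l,j)$. ∎

We often use that distinct exponentials $e^{s\cdot z}$ are linearly independent over the polynomials, on any nonempty open set.

**Proposition 3.2 (The zero regime).** *If the game is conservative, then $\mathcal G=0$. Otherwise $\mathcal G(T)>0$ for every $T>0$.*

*Proof.* If $\Omega=0$, then $F$ is a gradient and the reward depends only on the aggregate.

Conversely, suppose $\mathcal G(T)=0$ for some $T>0$. Take a fully mixed $p\in\Delta_n$ and a smooth $\chi:(0,T)\to\mathbb R^n$ with compact support. For small $|\epsilon|$, the path $tp+\epsilon\chi(t)$ is nondecreasing, and its reward is maximal at $\epsilon=0$. Differentiating and integrating by parts gives $\int_0^T\chi(t)^\top\Omega(tp)p\,dt=0$. Hence $\Omega(z)z=0$ on an open set. By (2), $\sum_s(\kappa_sz)e^{s\cdot z}=0$ there, so every $\kappa_s$ is zero. ∎

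## 4 Three regimes in one family

**Example 4.1.** Let $u=(1,-1,0)^\top$, $v=(1,-1,1,-1)^\top$, and $h^0=0$. Consider the rank-one games
$$B=[\,u,\ -u,\ \theta u+d,\ -\theta u+d\,],\qquad A=uv^\top-B.$$
Only the pairs $\{1,4\}$ and $\{2,3\}$ contribute to (2), and
$$Z^2\Omega=-4e^{d\cdot z}\sinh\bigl((\theta-1)\,u\cdot z\bigr)\,u\wedge d.$$
Theorem 5.1 below gives the following.

| $\theta$ | $d$ | Reason | $\mathcal G(T)$ |
|---|---|---|---|
| $1$ | $(1,1,-2)$ | the two pairs cancel | $0$ |
| $2$ | $(1,1,1)$ | columns 1 and 2 are never best responses | $\Theta(1)$ |
| $2$ | $(1,1,-2)$ | all columns tie at the uniform action | $\Theta(T)$ |

The first game is in neither algebraic family of [12]. Its explanation is the factorization $Z=2\cosh(u\cdot z)(1+e^{d\cdot z})$.

In the third game, every $j\in J(z)$ satisfies $a_j\cdot z=|u\cdot z|-M(z)\le0$, with equality at the uniform action. Tie-breaking is thus irrelevant and the Stackelberg value is $0$. The best-response control problem of [7] also has value $0$, since its reward telescopes. Nevertheless, the loop in Lemma 5.3 earns $\Omega(T)$ against Replicator Dynamics. Passing to the best-response limit can therefore lose a linear amount of reward.

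## 5 The trichotomy for general games

**Proof idea.** While the optimizer repeats a mixed action $p$, the learner concentrates on $J(p)$, and its odds within $J(p)$ do not move. The optimizer can therefore hold any advantage available at that tie indefinitely. This gives the linear lower bounds.

For the upper bound, curvature need not decay along a schedule, even when timing is worth $O(1)$. We compare the schedule with the path that raises all coordinates together and stops each at its final value. The reward of that path is an approximate potential whose error in direction $k$ decays exponentially in $z_k$. Each coordinate only increases, so the total error is bounded.

### 5.1 Statement of the main result

Call $p\in\Delta_n$ *neutral* if both of the following hold:

- **(N1)** $a_j\cdot p$ is the same for all $j\in J(p)$.
- **(N2)** $\Omega^{J(p)}_{ik}$ vanishes identically on $\mathbb R^n$ for all $i,k\in\operatorname{supp}p$.

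**Theorem 5.1 (Trichotomy).** *Exactly one of the following holds.*

1. *The game is conservative, and $\mathcal G(T)=0$ for all $T$.*
2. *The game is not conservative, every $p\in\Delta_n$ is neutral, and $\mathcal G(T)=\Theta(1)$.*
3. *Some $p\in\Delta_n$ is not neutral, and $\mathcal G(T)=\Theta(T)$.*

*For rational $A,B,h^0,\eta$, the case can be determined in polynomial time.*

### 5.2 Neutrality is a finite condition

For a pair sum $s=b_j+b_l$, define
$$D_s(z)=2M(z)-s\cdot z\ge0,\qquad C_s=\{z\ge0:D_s(z)=0\}.$$
The cone $C_s$ consists of the points at which both $j$ and $l$ are best responses. Let $L_s$ be its linear span, and let $S_s$ be the union of the supports of its points.

**Lemma 5.2 (Finite criterion).** *Every $p\in\Delta_n$ is neutral if and only if, for every $s$,*
$$\kappa_sL_s=0\qquad\text{and}\qquad(\kappa_s)_{ik}=0\ \text{ for all }i,k\in S_s.\tag{3}$$

*Proof.* Fix $p$ and put $J=J(p)$. A pair with sum $s$ lies in $J$ exactly when $p\in C_s$. Hence
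$$Z_J^2\,\Omega^J=\sum_{s:\,p\in C_s}\kappa_se^{s\cdot z}.\tag{4}$$
So (N2) says that these $\kappa_s$ vanish on $\operatorname{supp}p\times\operatorname{supp}p$. By convexity, $C_s$ contains a point with support $S_s$. Thus (N2) holds for all $p$ exactly when the second part of (3) holds for all $s$.

The field $F^J$ is invariant under translation along $p$, so $\Omega^Jp=\nabla(p\cdot F^J)$. Since the $b_j$ are distinct, $p\cdot F^J$ is constant exactly when (N1) holds. By (4), this is equivalent to $\kappa_sp=0$ for all $s$ with $p\in C_s$. Requiring this for every $p$ gives the first part of (3). ∎

### 5.3 A non-neutral action yields a linear gain

**Lemma 5.3.** *If some $p$ is not neutral, then $\mathcal G(T)=\Omega(T)$.*

*Proof.* Let $J=J(p)$ and $\phi=p\cdot F^J$. For some $c>0$,
$$F(\xi+tp)=F^J(\xi)+O(e^{-ct})\qquad(t\ge0),\tag{5}$$
uniformly for $\xi$ in a bounded set. We will fix $\xi\ge0$ and use the aggregate $q=\xi+T'p$, where $T'=T-\|\xi\|_1$. By (5),
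$$R_{\rm const}(q)=T'\int_0^1\phi(\theta\xi)\,d\theta+O(1).\tag{6}$$

*Suppose (N1) fails.* Then $\phi$ is analytic and nonconstant, so some $\xi\ge0$ has $\phi(\xi)\ne\phi(0)$. Let $\theta^*$ maximize $\phi(\theta\xi)$ on $[0,1]$. Move to $\theta^*\xi$, play $p$ for time $T'$, and then move to $q$. This earns $T'\phi(\theta^*\xi)+O(1)$. The maximum strictly exceeds the average in (6), so the gain is linear.

*Suppose (N1) holds and (N2) fails.* Then $\phi$ is a constant $\phi_0$. Choose $i,k\in\operatorname{supp}p$ and $\xi\ge0$ with $\Omega^J_{ik}(\xi)\ne0$. Take a small square with a corner at $\xi$ and sides parallel to $e_i,e_k$. By Green's theorem, $F^J$ has circulation $\Delta>0$ around it in one orientation.

Let $\ell(t)$ traverse this loop periodically, with $\ell(0)=\xi$ and speed below $\min(p_i,p_k)$, and let $\tau$ be the period. The path $\ell(t)+tp$ is then nondecreasing. Move to $\xi$, follow this path for $\lfloor T'/\tau\rfloor$ periods, and then move to $q$. By (5), the reward is
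$$T'\phi_0+\lfloor T'/\tau\rfloor\Delta+O(1),$$
whereas (6) equals $T'\phi_0+O(1)$. ∎

### 5.4 Neutral games have an approximate potential

For $z\ge0$ and $\theta\ge0$, let
$$\pi_z(\theta)=(\min\{z_i,\theta\})_{i=1}^n,\qquad I(\theta)=\{i:z_i>\theta\}.$$
The path $\pi_z$ runs from $0$ to $z$ with velocity $\mathbf 1_{I(\theta)}$. Its reward is
$$\psi(z)=\sum_i\int_0^{z_i}F_i(\pi_z(\theta))\,d\theta.$$

**Lemma 5.4 (Coordinatewise decay).** *If (3) holds for every $s$, there are $C,\epsilon>0$ such that*
$$|F_k(z)-\partial_k\psi(z)|\le Ce^{-\epsilon z_k}\qquad\text{for all }z\ge0\text{ and all }k.$$

*Proof.* The point $\pi_z(\theta)$ depends on $z_k$ only when $\theta>z_k$. Therefore
$$\partial_k\psi(z)=F_k(\pi_z(z_k))+\int_{z_k}^\infty\sum_{i\in I(\theta)}\partial_kF_i(\pi_z(\theta))\,d\theta.$$
This is continuous in $z$, so $\psi$ is $C^1$. The fundamental theorem of calculus along $\pi_z$ gives the same expression for $F_k(z)$, with $\partial_iF_k$ in place of $\partial_kF_i$. Subtracting and using (2),
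$$F_k(z)-\partial_k\psi(z)=\sum_s\int_{z_k}^\infty\bigl(\mathbf 1_{I(\theta)}^\top\kappa_se_k\bigr)\frac{e^{s\cdot\pi_z(\theta)}}{Z(\pi_z(\theta))^2}\,d\theta.\tag{7}$$

Let $d_s$ denote Euclidean distance to $L_s$, and let $w_*=\min_jw_j$. Since $Z\ge w_*e^M$ and $C_s\subseteq L_s$, (1) gives one $\epsilon>0$ such that
$$e^{s\cdot\pi}/Z(\pi)^2\le w_*^{-2}e^{-D_s(\pi)}\le w_*^{-2}e^{-2\epsilon d_s(\pi)}\qquad\text{for all }s\text{ and all }\pi\ge0.$$

Fix $s$. Split $[z_k,\max_iz_i)$ into at most $n$ intervals on each of which $I(\theta)$ is a fixed set $I$. An interval contributes to (7) only if $\mathbf 1_I^\top\kappa_se_k\ne0$. On such an interval, (3) gives two bounds.

- Some index of $I\cup\{k\}$ lies outside $S_s$. That coordinate vanishes on $L_s$ and is at least $z_k$ at $\pi_z(\theta)$. Hence $d_s(\pi_z(\theta))\ge z_k$.
- By skew-symmetry, $\mathbf 1_I\notin L_s$. The projection of $\pi_z(\theta)$ onto $L_s^\perp$ thus moves along a line at speed $\delta=d_s(\mathbf 1_I)>0$. Hence $d_s(\pi_z(\theta))\ge\delta|\theta-\theta_0|$ for some real $\theta_0$.

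Combining them,
$$\int e^{-2\epsilon d_s(\pi_z(\theta))}\,d\theta\le e^{-\epsilon z_k}\int_{\mathbb R}e^{-\epsilon\delta|\theta-\theta_0|}\,d\theta=\frac{2}{\epsilon\delta}\,e^{-\epsilon z_k}.$$
There are finitely many pairs $(s,I)$, so the lemma follows. ∎

### 5.5 Completing the proof

*Proof of Theorem 5.1.* If every $p$ is neutral, Lemmas 5.2 and 5.4 give, for every strategy,
$$|R(x)-\psi(z_x(T))|\le\sum_k\int_0^TCe^{-\epsilon z_{x,k}(t)}x_k(t)\,dt\le nC/\epsilon.\tag{8}$$
Hence $\mathcal G\le2nC/\epsilon$. Together with Proposition 3.2, Lemma 5.3, and monotonicity of $\mathcal G$, this proves the trichotomy.

For the algorithm, there are at most $m^2$ sums $s$. Linear programming finds the implicit equalities of $C_s$, and hence $S_s$ and a rational basis of $L_s$. Both (3) and the condition $\kappa_s=0$ are then homogeneous rational linear equations in $\kappa_s$.

Formula (2) is valid without merging columns. It gives $\kappa_s=\sum_\tau e^\tau\kappa_{s,\tau}$, where $\tau$ ranges over the rational numbers $\eta(h_j^0+h_l^0)$ and each $\kappa_{s,\tau}$ is a rational matrix. Since $e$ is transcendental, the equations hold for $\kappa_s$ exactly when they hold for every $\kappa_{s,\tau}$. This is checked in exact arithmetic. ∎

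### 5.6 Consequences

The following are proved in Appendix A.1.

**Corollary 5.5 (Commitment suffices).** *In cases 1 and 2, $R^*(T)=TV+O(1)$, where $V$ is the optimizer's Stackelberg value. Constant play of a Stackelberg commitment, which is computable by linear programming [6], earns $TV+O(1)$.*

**Corollary 5.6 (Simpler criteria).**

1. *Suppose no $p$ has more than $|\operatorname{supp}p|$ best responses. Then $\mathcal G$ is bounded if and only if (N1) holds for every $p$.*
2. *Suppose $A+B=uv^\top$ with $u>0$. Then $\mathcal G$ is bounded if and only if $v$ is constant on $\bigcup_{p\in\Delta_n}J(p)$.*

**Corollary 5.7 (Discrete time).** *Let an optimizer choose mixed actions for $T$ rounds against uniformly initialized MWU with step size $T^{-1/2}$. The value of timing is $\Theta(T)$ in case 3 and $O(\sqrt T)$ otherwise.*

## 6 Classification of conservative games

### 6.1 Statement of the classification

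Fix a finitely generated subgroup $\Gamma\subset\mathbb R^n$ containing the $b_j$. Let $\mathcal R$ be the ring of finite sums $\sum_{\gamma\in\Gamma}c_\gamma e^{\gamma\cdot z}$ with complex coefficients, and let $\mathcal K$ be its fraction field. The *frequencies* of such a sum are the $\gamma$ with $c_\gamma\ne0$.

For a basis $\gamma_1,\dots,\gamma_r$ of $\Gamma$, the functions $t_a=e^{\gamma_a\cdot z}$ identify $\mathcal R$ with $\mathbb C[t_1^{\pm1},\dots,t_r^{\pm1}]$. Thus $Z$ is a unit times a product $\prod_\alpha f_\alpha^{\mu_\alpha}$ of powers of nonassociate irreducibles.

Call a sum *collinear* if its frequencies lie on a line. A *ridge field* is a field $(g/D)u$, where $u\in\mathbb R^n\setminus\{0\}$ and all frequencies of $g,D\in\mathcal R$ lie in $\mathbb Ru$.

**Theorem 6.1 (Factorization).** *A game is conservative if and only if*
$$F=c+\sum_\alpha\lambda_\alpha\frac{\nabla f_\alpha}{f_\alpha}+\nabla H+P\tag{9}$$
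*for some $c\in\mathbb C^n$, $\lambda_\alpha\in\mathbb C$, $H\in\mathcal K$, and a finite sum $P$ of ridge fields. Moreover:*

1. *If $\Gamma\subset\mathbb Q^n$, one can take $P=0$ and $H\prod_\alpha f_\alpha^{\mu_\alpha-1}\in\mathcal R$.*
2. *If every $\mu_\alpha=1$, and either $\Gamma\subset\mathbb Q^n$ or no $f_\alpha$ is collinear, one can take $H=0$ and $P=0$.*

In particular, if $Z$ is irreducible and not collinear, the only conservative games are $A=\lambda B+c\mathbf 1^\top$.

When the factors have positive coefficients, the logarithmic terms describe games played in parallel, with the optimizer receiving $\lambda_\alpha$ times the learner's payoff in game $\alpha$. Ridge fields are the mechanism behind the one-dimensional family of [12]. In general the factors need not be games themselves.

**Example 6.2 (An angle as reward).** Take $w=(1,4,4,5,6,5)$, or equivalently a uniform start with columns repeated that many times, and
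$$B=\begin{pmatrix}0&1&0&2&1&0\\0&0&1&0&1&2\end{pmatrix},\qquad A=\begin{pmatrix}0&3&0&0&8&0\\0&0&-3&0&-8&0\end{pmatrix}.$$
With $X=1+2e^{z_1}+2e^{z_2}$ and $Y=e^{z_1}-e^{z_2}$, we have $Z=(X+\mathrm iY)(X-\mathrm iY)$ and $N=12(X\nabla Y-Y\nabla X)$. Every strategy with aggregate $q$ therefore earns $12\arctan(Y(q)/X(q))$.

The other terms of (9) are also needed. With $f=1+e^{z_1}+e^{z_2}$, the game with $Z=f^2$ and $N=\nabla f$ has $F=-\nabla(1/f)$. With $n=1$, the game with $Z=1+e^z+e^{\sqrt2z}$ and $N=1$ requires a ridge field.

### 6.2 Residues along an irreducible factor

The convex hull of the frequencies of a product is the Minkowski sum of the two hulls. Consequently, factors of collinear sums are collinear. Also, for $f\ne0$:

(∗) *If the frequencies of $fg$ lie in the convex hull of those of $f$, then $g$ is constant.*

So $f$ divides a directional derivative $\partial_\zeta f$ only if $\zeta\cdot\gamma$ is the same for all frequencies $\gamma$ of $f$. In particular, an irreducible $f$ fails to divide some $\partial_if$.

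We use Ax's theorem [3, Theorem 3] in its analytic form. If $\ell_1,\dots,\ell_r$ are holomorphic germs on a complex manifold that vanish at the base point and are linearly independent over $\mathbb Q$, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\ell_1,\dots,\ell_r,e^{\ell_1},\dots,e^{\ell_r})\ge r+\operatorname{rank}(\text{Jacobian of }\ell).$$

Below, $\equiv$ denotes congruence modulo $f$ between elements of $\mathcal K$ with no pole at $f$.

**Lemma 6.3 (Residues).** *Let $f$ be irreducible with $0$ among its frequencies. Let $\rho=g/D$ with $g,D\in\mathcal R$ and $f\nmid D$, and suppose $\nabla\rho\wedge\nabla f\equiv0$.*

1. *If $f$ is not collinear, then $\rho$ is congruent to a constant.*
2. *If the frequencies of $f$ lie in $\mathbb Ru$, then $\rho\equiv g_0/D_0$. Here $g_0,D_0$ are the parts of $g,D$ with frequencies in one coset of $\Gamma\cap\mathbb Ru$, and $f\nmid D_0$.*

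*Proof.* (1) Suppose $\rho$ is not congruent to a constant. Let $W\subset(\mathbb C^\times)^r$ be the irreducible hypersurface $f=0$, and let $d$ be the dimension of the real span of $\Gamma$. Take $\tau\in W$ with $D(\tau)\ne0$ and $\nabla f(\tau)\ne0$. This excludes only a proper closed subset of $W$.

Put $t(z)=(\tau_ae^{\gamma_a\cdot z})_{a=1}^r$. Near $0\in\mathbb C^n$, the equation $f(t(z))=0$ defines a smooth hypersurface $\Sigma$. By hypothesis, $\rho(t(z))$ is constant on $\Sigma$. Hence $t(\Sigma)$ lies in an algebraic set of dimension at most $r-2$.

On $\Sigma$, the functions $\ell_a=\gamma_a\cdot z$ have Jacobian rank $d-1$ and transcendence degree at most $d$. Together with their exponentials, they have transcendence degree at most $d+r-2<r+(d-1)$. By Ax's theorem, some nonzero $\gamma\in\Gamma$ has $\gamma\cdot z=0$ on $\Sigma$. Thus $\gamma\wedge\nabla f(\tau)=0$.

An irreducible complex variety is not a countable union of proper closed subsets, so a single $\gamma$ works on all of $W$. By the Nullstellensatz, $f\mid\partial_\zeta f$ for every real $\zeta\perp\gamma$. Therefore $f$ is collinear.

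(2) Choose a real $\zeta\perp u$ with $\zeta\cdot\gamma\ne0$ for all $\gamma\in\Gamma\setminus\mathbb Ru$. Give $e^{\gamma\cdot z}$ the degree $\zeta\cdot\gamma$. Then $\mathcal R/(f)$ is a graded domain, and $\partial_\zeta$ multiplies each homogeneous component by its degree. Since $\nabla f$ is parallel to $u$ and nonzero modulo $f$, the hypothesis gives $\partial_\zeta\rho\equiv0$.

If $\partial_\zeta$ annihilates a nonzero fraction over $\mathcal R/(f)$, then its numerator and denominator have the same top degree. This follows from the top component of the quotient rule. Let $\sigma$ be the top degree of $D$ modulo $f$, and let $g_0,D_0$ be the components of degree $\sigma$. Modulo $f$, $g$ has no component above $\sigma$. The fraction
$$\rho-g_0/D_0=(gD_0-g_0D)/(DD_0)$$
is also annihilated by $\partial_\zeta$. Its denominator has top degree $2\sigma$, and its numerator has no component of degree $2\sigma$ or more. So the numerator is zero modulo $f$. ∎

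### 6.3 Removing the poles

*Proof of Theorem 6.1.* Every term of (9) has zero curl, which proves sufficiency. For necessity, we start from $\omega=F$ and subtract such terms until no poles remain.

Let $\mathcal R_\nu=\mathbb C[t_1^{\pm1},\dots,t_\nu^{\pm1}]$. Normalize irreducibles to have $0$ as a frequency, and define the *level* of $f$ as the least $\nu$ with $f\in\mathcal R_\nu$. Let $f$ be a pole of $\omega$ of maximal level $\nu$, and write $\omega=\beta/f^k$, where $k$ is the order of the pole.

Zero curl gives $\nabla f\wedge\beta\equiv0$. Choose $i$ with $f\nmid\partial_if$. Then $\beta\equiv\rho\nabla f$ for $\rho=\beta_i/\partial_if$. The denominator of $\rho$ can be taken in $\mathcal R_\nu$ and prime to $f$. By Bézout's identity in $\operatorname{Frac}(\mathcal R_{\nu-1})[t_\nu^{\pm1}]$, we may replace $\rho$ by a congruent fraction $g/D$ with $g\in\mathcal R$ and $0\ne D\in\mathcal R_{\nu-1}$.

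- If $k\ge2$, add $\nabla\bigl(\rho/((k-1)f^{k-1})\bigr)$ to $\omega$. This lowers the order of the pole at $f$.
- If $k=1$, then $\omega-\rho\nabla f/f$ has no pole at $f$. Taking its curl gives $\nabla\rho\wedge\nabla f\equiv0$. Replace $\rho$ by the representative from Lemma 6.3 and subtract $\rho\nabla f/f$. This is a constant multiple of $\nabla f/f$ if $f$ is not collinear, and a ridge field if it is.

In both cases, all other poles of the correction have level below $\nu$. The process therefore terminates. What remains is $\sum_\gamma c_\gamma e^{\gamma\cdot z}$ with $\gamma\wedge c_\gamma=0$, which is a constant plus the gradient of an element of $\mathcal R$.

If $\Gamma\subset\mathbb Q^n$, each group $\Gamma\cap\mathbb Ru$ is cyclic. A collinear irreducible is then an associate of $e^{\gamma\cdot z}-\tau$ for a generator $\gamma$, so $g_0/D_0$ is congruent to a constant. We use that constant, and obtain $P=0$.

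It remains to exclude poles created along the way. Let $f$ be an irreducible at which $P$ has no pole. This includes every noncollinear $f$, and every $f$ when $P=0$, so it covers all logarithmic terms. If $H$ has a pole of order $k\ge1$ at $f$, then $\nabla H$ has one of order $k+1$, which no other term can cancel. Hence $f^{k+1}\mid Z$. If $f\nmid Z$, then $H$ has no pole at $f$, and the coefficient of $\nabla f/f$ must vanish as well. This proves (9) and part 1.

Under the hypotheses of part 2, we get $P=0$ and $H\in\mathcal R$. For rational $\Gamma$ this is part 1. In the other case only simple noncollinear poles occur, and removing them creates no others. Now
$$Z\nabla H=N-cZ-\sum_\alpha\lambda_\alpha(Z/f_\alpha)\nabla f_\alpha$$
has all its frequencies in the convex hull of those of $Z$. By (∗), $\nabla H$ is constant. A derivative in $\mathcal R$ has no constant term, so $\nabla H=0$. ∎

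Appendix A.2 gives explicit descriptions for win–lose learners and for rank-one games. Appendix A.3 treats the complexity of planning in conservative games.

## 7 Discussion and open questions

The three regimes compare as follows.

| Condition | Value of timing | Planning |
|---|---|---|
| $F$ has the form (9) | $0$ | Constant play is optimal |
| All actions neutral, $\Omega\ne0$ | $\Theta(1)$ | Stackelberg play is optimal up to $O(1)$ |
| Some action not neutral | $\Theta(T)$ | Order can matter at leading order |

The trichotomy concerns schedules with equal aggregates. The gap between the best schedule and the best constant strategy is at most $\mathcal G(T)$, but it can grow at an intermediate rate. The formulas of [12] make it $\Theta(\sqrt T)$ in the train-then-harvest game at fixed $\eta$.

We leave three questions.

1. If no learner action is weakly dominated, must a conservative game split into real parallel games of the form $A=\lambda B+c\mathbf 1^\top$? Appendix A.2 gives this for win–lose learners and in rank one.
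2. Does a trichotomy hold for other regularizers? Lemma 5.4 uses the exponential tails of softmax.
3. How hard is it to approximate the growth constant in the linear regime?

**Implications for oversight.** Overman [12] observes that hardness of planning obstructs an auditor who wants to know how much an agent can extract from an adaptive overseer. A narrower audit is tractable in this model. One can decide in polynomial time whether rearranging behavior can ever be worth more than a constant. When it can, training followed by harvesting, or one repeated loop, already achieves a linear gain.

## References

[1] A. Assos, Y. Dagan, C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. *NeurIPS*, 2024.

[2] A. Assos, Y. Dagan, N. Rajaraman. Computational intractability of strategizing against online learners. *COLT*, 2025.

[3] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.

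[4] M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.

[5] S. Chen, D. A. Cox, Y. Wang. Symbolic integration of differential forms: from Abel to Zeilberger. arXiv:2601.00721, 2026.

[6] V. Conitzer, T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.

[7] Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

[8] S. Gao. Factoring multivariate polynomials via partial differential equations. *Mathematics of Computation* 72, 2003.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.

[10] R. Kannan, T. Theobald. Games of fixed rank: a hierarchy of bimatrix games. *Economic Theory* 42, 2010.

[11] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 1965.

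[12] W. Overman. Planning against learning in rank-1 games. arXiv:2608.18067, 2026.

[13] J. F. Ritt. A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Transactions of the AMS* 29, 1927.

[14] W. Ruppert. Reduzibilität ebener Kurven. *Journal für die reine und angewandte Mathematik* 369, 1986.

[15] Y. Su, E.-V. Vlatakis-Gkaragkounis. The complexity of strategizing against no-regret learners: pure when it is easy, hard even when mixed. arXiv:2610.36261, 2026.

## A Appendix

### A.1 Proofs of the corollaries

*Proof of Corollary 5.5.* By (N1), $\Lambda(q)=a_j\cdot q$ for $j\in J(q)$ is well defined on $\mathbb R^n_+$. It is continuous and piecewise linear, hence Lipschitz, and $V=\max_{\Delta_n}\Lambda$.

Put $\delta_j=M(q)-b_j\cdot q$. The function $\Lambda(q)-a_j\cdot q$ vanishes where $\delta_j=0$, so (1) gives $|\Lambda(q)-a_j\cdot q|\le C\delta_j$. Also $y_j(\theta q)\le(w_j/w_*)e^{-\theta\delta_j}$. Hence, uniformly in $q$,
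$$|R_{\rm const}(q)-\Lambda(q)|\le\sum_j\frac{Cw_j}{w_*}\int_0^1\delta_je^{-\theta\delta_j}\,d\theta=O(1).$$
By (8), every strategy with aggregate $q$ earns $\Lambda(q)+O(1)$. ∎

*Proof of Corollary 5.6.* (1) We show that (N1) everywhere implies (N2). The pointed polyhedron $\{(p,t):p\in\Delta_n,\ b_j\cdot p\le t\text{ for all }j\}$ has dimension $n$. By assumption, at most $n$ of its inequalities are tight at any point, so the tight ones are linearly independent. For distinct $j,l\in J(p)$, the face on which both are tight thus has dimension $n-2$. Its mixed actions span the hyperplane $(b_j-b_l)^\perp$. By (N1), $a_j-a_l$ is a multiple of $b_j-b_l$. So $\Omega^{J(p)}=0$ by (2).

(2) Here (N1) says that $v$ is constant on $J(p)$. If it holds everywhere, this constant is locally constant in $p$, and hence independent of $p$. Conversely, if $v$ is constant on $J(p)$, then $a_j-a_l=-(b_j-b_l)$ for $j,l\in J(p)$, and $p$ is neutral. ∎

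*Proof of Corollary 5.7.* Against MWU with step size $\eta$, round $t$ pays $x_t\cdot F(\eta\sum_{t'<t}x_{t'})$. The field $F$ is globally Lipschitz. Interpolating a discrete schedule, or averaging a continuous one over unit intervals, therefore changes the reward by $O(\eta)$ per round. Both operations preserve aggregates and constant play. The discrete value of timing is thus $\eta^{-1}\mathcal G(\eta T)+O(\eta T)$. ∎

### A.2 Two explicit classes

**Proposition A.1 (Win–lose learners).** *Let $B\in\{0,1\}^{n\times m}$. The game is conservative if and only if the rows can be partitioned into blocks with two properties. First, the restrictions of $b_j$ to the blocks are independent when $j$ is drawn from $y(0)$. Second, $A_{ij}=c_i+\lambda_IB_{ij}$ for each block $I$ and each $i\in I$.*

*Proof.* Take $\Gamma=\mathbb Z^n$. Then $Z$ is a multilinear polynomial in the $e^{z_i}$, so its irreducible factors are not repeated and use disjoint sets of variables. Take these sets as blocks, with unused variables as singletons. The weights $w_j$ are products over blocks, which gives independence.

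If the game is conservative, Theorem 6.1(2) gives $N_i=c_iZ+\lambda_I\partial_iZ$ for $i\in I$. Compare coefficients and take real parts. Conversely, independence gives $Z=\prod_If_I$, with $f_I$ depending only on block $I$, and then $F=c+\sum_I\lambda_I\nabla\log f_I$. ∎

**Proposition A.2 (Rank one).** *Let $A+B=uv^\top$ with $u\ne0$. Suppose no three columns of $B$ are collinear, as holds when no learner action is weakly dominated by a mixture of the others. The game is conservative if and only if either $v$ is constant or the columns split into pairs $b,\ b+\theta u$ that share the same $\theta>0$, the same weight ratio $r$, and the same two values $v^-,v^+$ of $v$.*

*Proof.* Here $\Omega=\nabla(v\cdot y)\wedge u$. As in [12], it vanishes exactly when $v\cdot y(z)=\bar g(u\cdot z)$ for some $\bar g$, that is,
$$\sum_jw_j\bigl(v_j-\bar g(u\cdot z)\bigr)e^{b_j\cdot z}=0.$$
If $\bar g$ is constant, so is $v$. Otherwise, group the columns by lines parallel to $u$. With $u\cdot z$ fixed, exponentials from different lines are linearly independent, so the sum vanishes line by line. Each line then carries exactly two columns, and
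$$\bar g(\sigma)=\frac{v^-+rv^+e^{\theta\sigma}}{1+re^{\theta\sigma}}.$$
A nonconstant function of this form determines $v^-,v^+,r,\theta$, so they agree across lines. The same formula proves the converse. ∎

### A.3 Planning in conservative games

Part 1 below rearranges the hyperbolic edge gadget of [12] into two parallel games. Part 2 uses the grid method of [10].

**Proposition A.3.** *Consider conservative games with rational payoffs in $[-1,1]$, $h^0=0$, and $\eta=1$.*

1. *Approximating $R^*(T)$ within $1/10$ is NP-hard, even for polynomially bounded $T$.*
2. *For every fixed $k=\operatorname{rank}(A+B)$, $R^*(T)$ can be approximated within $\epsilon$ in time polynomial in the input size, $T$, and $1/\epsilon$.*

*Proof.* (1) Take a graph on $n$ vertices with edge set $E\ne\emptyset$ and adjacency matrix $W$. Put $\rho=1/(100n)$ and $L=|E|n^2/\rho^2$. A learner action is a pair $(\beta,\beta')$, where $\beta=\pm\rho(e_i+e_k)$ for some edge and $\beta'=\pm\rho(e_{i'}-e_{k'})$ for some edge. Its columns are $b=\beta+\beta'$ and $a=L(\beta-\beta')$. Then $F=L\nabla\log(f_+/f_-)$, where
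$$f_\pm(z)=\frac1{|E|}\sum_{\{i,k\}\in E}\cosh\rho(z_i\pm z_k).$$
The game is conservative, and at horizon $1$ the aggregate $q\in\Delta_n$ earns $L\log(f_+(q)/f_-(q))$.

We have $1\le f_-(q)\le f_+(q)\le1+\rho^2$ and
$$f_+(q)-f_-(q)=\frac2{|E|}\sum_{\{i,k\}\in E}\sinh(\rho q_i)\sinh(\rho q_k).$$
Since $t\le\sinh t\le t(1+t^2)$ on $[0,1]$, the reward is $n^2q^\top Wq$ times a factor in $[(1+\rho^2)^{-1},(1+\rho^2)^2]$. It is therefore within $3\cdot10^{-4}$ of $n^2q^\top Wq$.

By [11], $\max_{\Delta_n}q^\top Wq=1-1/\omega$, where $\omega$ is the clique number. The possible values of $n^2(1-1/\omega)$ differ by at least $1$, so an estimate within $1/10$ determines $\omega$. Dividing both matrices by $L$ and taking $T=L$ preserves the value and bounds the payoffs.

(2) The reward is $U(q)-\log(Z(q)/Z(0))$, where $U(0)=0$ and $\nabla U=(A+B)y$. Hence
$$|U(q)-U(q')|\le\|(A+B)^\top(q-q')\|_\infty.$$
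For $k=0$ the problem is convex. Otherwise, choose $k$ columns of $A+B$ that span the largest volume. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$.

Cut $T\Delta_n$ into $O(1+kT/\epsilon)^k$ polytopes on which each of these $k$ linear forms varies by at most $\epsilon/(4k)$. Then $U$ varies by at most $\epsilon/4$ on each polytope. On each one, minimize the convex function $\log Z$ within $\epsilon/4$, and evaluate $R_{\rm const}$ at the resulting point within $\epsilon/4$ by quadrature. The largest value found is within $\epsilon$ of $R^*(T)$. ∎

Unless $\mathsf P=\mathsf{NP}$, the bounded-payoff rank-one hardness of [12] therefore requires nonzero curvature, even though it holds for constant strategies.
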